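# The Price of Certifying Control Areas in Isolation: A Sharp $\sqrt N/\ln N$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a frequency guarantee is lost when control areas are certified in isolation and then interconnected. We consider $N$ areas of comparable inertia, linear lossless tie-lines, and step disturbances of at most one unit per area. On a finite horizon, the worst frequency deviation over all networks has exact order $\sqrt N/\ln N$. This holds for heterogeneous nonlinear areas under any control obeying fixed growth and ramp-rate bounds, and a size-independent guarantee requires algebraic connectivity of order $N$ in the worst case. For identical linear areas with inertia $m$ and instantaneous damping $D>0$, we also find the sharp constant. On every finite horizon of length at least $2m/D$, the worst deviation is asymptotic to $\frac{2}{eD}\frac{\sqrt N}{\ln N}$, and chains attain this asymptotically. Under a stability assumption, the same formula holds on the infinite horizon.

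## 1. Introduction

Power networks are safety-critical cyber-physical systems whose dimension puts monolithic formal synthesis out of reach. Compositional methods instead certify small subsystems and combine the certificates. Wooding, Lavaei and Soudjani [WLS23] do this for the New England 39-bus Test System (NETS). Their first method invokes the *principle of interconnected synchronous machines*. All area frequencies are taken to be equal, the tie-line terms vanish, and each area is controlled in isolation. Provided that the frequencies remain close, the network is then assigned the weakest local guarantee. We ask what can be guaranteed without that proviso.

Several works study related questions. Stability can be certified area by area, independently of the network [PM19]. The work [PM20] separates the step response into a system frequency and an oscillatory part, and measures the latter in a quadratic norm. The results of [MPM23] show that a network responds coherently as its algebraic connectivity grows, and [BTS20] derives regional frequency constraints for scheduling.

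The closest work is [JMZ24], which computes the worst nodal frequency nadir of a *given* network of proportional machines under norm-bounded steps. For identical swing models, it proves that an evenly spread disturbance is the worst one in the Euclidean ball when $\lambda_2\ge (N-0.75)D^2/m$, where $\lambda_2$ is the algebraic connectivity. For general networks and one unit of disturbance per area, Euclidean estimates give only $O(\sqrt N)$. To our knowledge, the true growth has not been determined.

**Original Contributions.** We work with linear lossless tie-lines and bounded step disturbances, and obtain two results.

1. For areas of comparable inertia whose responses obey growth and ramp-rate bounds, the worst deviation on a finite horizon has order $\sqrt N/\ln N$ (Theorem 1). The lower bound holds even against centralised controllers that know the network and the disturbance. We also determine the dependence on $\lambda_2$, which shows that the order $N$ in [JMZ24] remains necessary when every area's disturbance is bounded separately.
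2. For identical linear areas, we find the exact leading constant (Theorem 2). It does not depend on governors, turbines or other strictly proper control loops. With positive damping and a long enough horizon, it does not depend on inertia either.

Our proofs use several known ideas. Lemma 4 is the classical sector estimate for symmetric Markov generators [LP95]. Lemma 3 is a Hardy inequality obtained by the standard supersolution method; see [KPP18] for graphs. Building a chain from its spectrum is the usual route to perfect transfer [VZ12, Vai20], and Lemma 1 is an asymmetric variant of it. We choose the spectrum using Bernstein–Szegő polynomials [Sze75]. The main new step is Lemma 2, which focuses almost all the energy of $N$ areas on one area, at the lowest frequency that the sector estimate permits.

Section 2 introduces the model and Section 3 states the problem. Section 4 constructs the extremal chains. Sections 5 and 6 present the two theorems, and Section 7 concludes. All proofs are in the appendix.

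## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathrm i$ for the imaginary unit. Throughout, $N\ge2$ and $\ell=\ln N$. Positive constants $c,C$ may change from line to line, but never depend on $N$ or on the network.

**Definition 1 (Interconnected Areas).** A *network* is a connected graph on $\{1,\dots,N\}$ with weights $T_{ij}=T_{ji}\ge0$. Its Laplacian is given by $(Lf)_i=\sum_jT_{ij}(f_i-f_j)$, and $\lambda_2(L)$ is the smallest positive eigenvalue. A *chain* is a network whose edges are the pairs $\{i,i+1\}$. The areas evolve by
$$m_i\dot f_i=v_i-p_i-q_i,\qquad \dot p=Lf,\qquad f(0)=p(0)=0. \tag{1}$$
Here $f_i$ is the frequency deviation, $m_i>0$ the inertia, $p_i$ the exported power, and $q_i$ the combined response of loads and controllers. The disturbance $v$ is constant, with $\|v\|_\infty\le1$. An area is *isolated* if $p_i$ is replaced by zero.

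This is the coupling used in [WLS23], with the factor $2\pi$ absorbed into $T_{ij}$. We put $M=\operatorname{diag}(m_i)$ and $\mathcal L=M^{-1}L$.

**Definition 2 (Admissible Trajectories).** Fix $K\ge1$ and a horizon $0<t_f<\infty$. A solution of (1) is *admissible* if $m_i\in[1/K,K]$, $q$ is absolutely continuous with $q(0)=0$, and for every $i$ and almost every $t\le t_f$,
$$|q_i|\le K\Big(1+|f_i|+\int_0^t|f_i|\Big),\qquad |\dot q_i|\le K\Big(1+|\dot f_i|+\int_0^t|\dot f_i|\Big). \tag{2}$$

**Remark 1.** Consider a closed-loop area with a slope-restricted nonlinearity, as in [WLS23]:
$$\dot x=A_1x+G_1v_i-S_1p_i+E_1\phi(F_1x),\qquad f_i=C_1x,\qquad x(0)=0,$$
where $\phi(0)=0$ and $C_1G_1=C_1S_1=1/m_i$. Then $q_i=-m_iC_1(A_1x+E_1\phi(F_1x))$. The equation for $z=x-m_iS_1f_i$ does not contain $p_i$, so Gronwall's inequality gives (2) with $K$ independent of the network.

One may add any command that starts at zero and has uniformly bounded rate, however it is computed. Storage that always follows the enhanced frequency response ramp rule quoted in [WLS23, Section 3] also satisfies (2). Instantaneous jumps of injected control power are excluded.

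**Running Case Study.** We use the linear Area 1 of NETS from the appendix of [WLS23], with zero control input. We read $6.28$ times its fourth state as $p_i$ and reverse the sign of the disturbance. The remaining states form a system as in Remark 1, with $m_i=1/2.05$.

## 3. Frequency Specifications

For a band $\mathcal B>0$, consider the safety specification
$$\bigwedge_{i=1}^N\Box^{t_f}\big[\,|f_i|\le\mathcal B\,\big],$$
where $\Box^{t_f}$ means "at all times up to $t_f$".

Certificates for isolated areas can fail to compose already for three identical areas. Take $m_i=1$ and $q_i=\int_0^tf_i$. An isolated area has $f_i=v_i\sin t$, so it is certified with $\mathcal B=1$. On the triangle with weights $16/27$, the disturbance $v=(-1,1,1)$ gives
$$f_1(t)=\tfrac13\sin t-\tfrac45\sin\tfrac{5t}3,\qquad f_1\big(\tfrac{3\pi}2\big)=-\tfrac{17}{15}.$$

> **Problem 1.** Given the areas and their controllers, determine the smallest band $\mathcal B$ that is valid for every network and every disturbance. Determine also how much connectivity makes this band independent of $N$.

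## 4. Focusing Chains

When $q=0$, the solution of (1) is $f(t)=W_t(\mathcal L)M^{-1}v$, where
$$W_t(\lambda)=\frac{\sin(t\sqrt\lambda)}{\sqrt\lambda},\qquad W_t(0)=t.$$
We first construct a short chain with very unequal inertias and a prescribed spectrum.

**Lemma 1.** *Let $0<\lambda_1<\dots<\lambda_n$, and define*
$$\Pi(\lambda)=\prod_{j=1}^n\Big(1-\frac{\lambda}{\lambda_j}\Big),\qquad a_j=\frac1{|\lambda_j\Pi'(\lambda_j)|},\qquad a=\sum_ja_j.$$
*There is a chain on $\{0,\dots,n\}$, with Laplacian $L_c$ and positive inertias $\mu_0,\dots,\mu_n$, such that*
$$\mu_0=1,\qquad \sum_l\mu_l=1+a^2=2\mu_n,$$
*and $\mathcal K=\operatorname{diag}(\mu)^{-1}L_c$ has eigenvalues $0,\lambda_1,\dots,\lambda_n$. For $\zeta=(1,\dots,1,-1)$ and every function $F$,*
$$(F(\mathcal K)\zeta)_0=\sum_{j=1}^n(-1)^{j-1}a_jF(\lambda_j). \tag{3}$$

We then choose the spectrum and realise each large inertia as a tightly connected group of areas.

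**Lemma 2.** *For $K\ge1$ and $\epsilon\in(0,1)$, there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $m_i\in[1/K,K]$ and $t>0$, and put $\bar N=\sum_im_i/m_1$. Then there are a chain and a vector $\xi\in\{-1,1\}^N$ such that*
$$\lambda_2(L)\ge c\,\frac{\ell^2}{t^2},\qquad (W_t(\mathcal L)\xi)_1\ge(1-\epsilon)\frac{t\sqrt{\bar N}}{\ell}.$$

The chain acts like a whip. Its two halves receive opposite disturbances, and the resulting oscillation travels along the chain until it is concentrated in area 1.

## 5. Nonlinear Areas under Ramp-Limited Control

The next inequality limits how quickly energy can reach one area.

**Lemma 3.** *Fix an area $o$, let $\delta_o$ be its coordinate vector, and put $g=(I+L)^{-1}\delta_o$. Then $g_i>0$ and $\sum_ig_i=1$. Orient each edge $(i,j)$ so that $g_i\ge g_j$. For every $f\in\mathbb R^N$,*
$$\frac{f_o^2}{g_o}+\frac12\sum_{(i,j)}T_{ij}f_j^2\ln^2\frac{g_i}{g_j}\le\|f\|^2+2f^\top Lf .$$

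Using Lemmas 2 and 3, we solve Problem 1 up to constants. Define
$$\beta(N,\Lambda)=\frac{\sqrt N}{\max\{\ln N,\sqrt\Lambda\}}.$$

**Theorem 1.** *There are $c,C,N_0$, depending only on $K$ and $t_f<\infty$, such that the following statements hold.*

*(a) On every network, every admissible trajectory satisfies*
$$\max_{t\le t_f}\|f(t)\|_\infty\le C\big(1+\beta(N,\lambda_2(L))\big).$$

*(b) Let $N\ge N_0$, $\Lambda\ge0$ and $m_i\in[1/K,K]$. There are a chain with $\lambda_2(L)\ge\Lambda$, a disturbance and a time $t\le t_f$ for which every admissible trajectory satisfies*
$$f_1(t)\le-c\,\beta(N,\Lambda).$$

Consider any control scheme whose trajectories are admissible with a fixed $K$. By Theorem 1, its smallest valid band has order $\sqrt N/\ln N$, although each isolated area stays in a band independent of $N$. Over all networks with $\lambda_2(L)\ge\Lambda_N$, a size-independent band exists if and only if $\liminf\Lambda_N/N>0$.

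## 6. Identical Linear Areas

We now take $m_i=m$ and
$$q_i=Df_i+Hz_i,\qquad \dot z_i=Az_i+Bf_i+Gv_i,\qquad z_i(0)=0. \tag{4}$$
This covers the linear case of Remark 1. The term $Gv_i$ lets a controller feed the measured disturbance into an internal model, as in disturbance refinement. Put
$$R(s)=H(sI-A)^{-1}B,\qquad \Delta(s,\lambda)=\det(sI-A)\,\big(ms^2+Ds+sR(s)+\lambda\big).$$
The following assumption is needed only for $t_f=\infty$.

**Assumption 1.** $D>0$, and $A$ is Hurwitz. The polynomial $\Delta(s,0)/s$ is Hurwitz, and so is $\Delta(s,\lambda)$ for every $\lambda>0$.

The last two conditions express stability of the isolated area and of all interconnections. The assumption holds, for example, for positive damping together with a first-order droop-controlled turbine.

Diagonalising $L$ gives $f(t)=h_t(L)v$, where $h_t(\lambda)$ is the scalar response with $L$ replaced by $\lambda$ and $v$ by $1$. The function $h_t$ is entire. We estimate $h_t(L)$ using two lemmas.

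**Lemma 4.** *Let $0<\alpha<\pi/2$, and let $S_\alpha$ be the closed sector $|\arg\lambda|\le\alpha$. For $\lambda\notin S_\alpha$ and $\|v\|_\infty\le1$,*
$$\|(\lambda I-L)^{-1}v\|_\infty\le\frac{N^{(1-\sin\alpha)/2}}{\operatorname{dist}(\lambda,S_\alpha)}.$$

**Lemma 5.** *Let $m=1$, and suppose that $t_f<\infty$ or that Assumption 1 holds. There are $c\in(0,1]$ and $C$ such that, for all times $t\le t_f$:*

*(i) $|h_t(\lambda)|\le C$ if $|\lambda|\le c/(1+t)$;*

*(ii) $|h_t(\omega^2)|\le Ce^{-ct|\omega|^2}$ if $|\omega|\le1$ and $|\arg\omega|\le c$;*

*(iii) $|h_t(\omega^2)|\le C|\omega|^{-1}e^{t|\operatorname{Im}\omega|-ct}$ if $|\omega|\ge1$ and $|\arg\omega|\le c$;*

*(iv) $|h_t(\omega^2)-e^{-Dt/2}W_t(\omega^2)|\le C\omega^{-2}$ for real $\omega\ge1$.*

Let $\mathcal B_N$ be the supremum of $\|f(t)\|_\infty$ over all networks of $N$ areas (4), all disturbances, and all times $t\le t_f$.

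**Theorem 2.** *Suppose that $t_f<\infty$, or that $t_f=\infty$ and Assumption 1 holds. Then*
$$\lim_{N\to\infty}\frac{\ln N}{\sqrt N}\,\mathcal B_N=\kappa:=\sup_{0<t\le t_f}\frac tm\,e^{-Dt/(2m)}.$$
*The limit is unchanged if only chains are allowed. In particular, if $D>0$ and $t_f\ge2m/D$, then*
$$\mathcal B_N=\Big(\frac{2}{eD}+o(1)\Big)\frac{\sqrt N}{\ln N}.$$

**Running case study (continued).** Area 1 of NETS has $D/m=0.09$. On the six-second horizon simulated in [WLS23], networks built from copies of this area have $\kappa=12.3\,e^{-0.27}\approx9.39$ Hz per unit of disturbance. Retuning the governors does not change this value.

**Remark 2.** These are asymptotic worst-case statements. The extremal chains contain very stiff ties, and our estimates take effect only for very large $N$. They do not decide whether the particular three-area controllers of [WLS23] are safe.

## 7. Conclusion

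We determined the cost of dropping the equal-frequency assumption, for linear lossless tie-lines and step disturbances. For admissible trajectories, the band must widen at the rate $\sqrt N/\ln N$. For identical linear areas, we obtained the exact constant. Sharp constants for heterogeneous areas, and the effect of upper limits on tie-line weights, remain open.

## Appendix A. Proof of Statements

### Proof of Lemma 1

Put $\bar N=1+a^2$ and $\lambda_0=0$. Consider the probability measure with weights
$$w_0=1/\bar N\ \text{ at }\lambda_0,\qquad w_j=a\,a_j/\bar N\ \text{ at }\lambda_j\quad(j\ge1). \tag{5}$$
We use the inverse spectral theorem for Jacobi matrices [dBG78]. For any distinct real points $\lambda_j$ and positive weights $w_j$ summing to one, it gives a symmetric tridiagonal $J$ with negative entries next to the diagonal, eigenvalues $\lambda_j$, and unit eigenvectors satisfying $e_j(0)^2=w_j$.

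By Perron–Frobenius, $\ker J$ is spanned by a positive vector $y$ with $y_0=1$. Set $Y=\operatorname{diag}(y)$, $\mu_l=y_l^2$ and $L_c=YJY$. Then $L_c$ is a chain Laplacian, $\mathcal K=Y^{-1}JY$, and $\sum_l\mu_l=1/w_0=\bar N$.

The corner cofactor of the tridiagonal matrix $\lambda I-\mathcal K$ does not depend on $\lambda$. Matching the residue at zero therefore gives
$$\big[(\lambda I-\mathcal K)^{-1}\big]_{0n}=y_n\sum_{j=0}^n\frac{e_j(0)e_j(n)}{\lambda-\lambda_j}=\frac{\mu_n/\bar N}{\lambda\,\Pi(\lambda)}.$$
For $j\ge1$, the residues give $y_ne_j(0)e_j(n)=(-1)^ja_j\mu_n/\bar N$, and hence $e_j(n)^2=\mu_na_j/(\bar Na)$. Also $e_0(n)^2=\mu_n/\bar N$. These squares sum to one, so $\mu_n=\bar N/2$. Consequently,
$$F(\mathcal K)_{0n}=\tfrac12\Big(F(0)+\sum_{j\ge1}(-1)^ja_jF(\lambda_j)\Big).$$
The rows of $F(\mathcal K)$ sum to $F(0)$. Thus $(F(\mathcal K)\zeta)_0=F(0)-2F(\mathcal K)_{0n}$, which is (3). ∎

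### Proof of Lemma 2

Dividing $M$ and $L$ by $m_1$, we may assume that $m_1=1$ and $m_i\in[K^{-2},K^2]$. Note that $\ln\bar N=\ell+O(1)$. Since $W_t(\tau^2\mathcal L/t^2)=(t/\tau)W_\tau(\mathcal L)$, it suffices to treat one time $t=\tau$ of our choice. Implied constants depend only on $K$ and $\epsilon$.

*Step 1: A polynomial.* Fix $u_*>0$ with $u_*/\sinh u_*>1-\epsilon$. Define $\psi_*\in(0,\pi/2)$ by $\cos\psi_*=1/\cosh u_*$, and put
$$n=\lceil\ell/(2u_*)\rceil,\qquad k=\lfloor n^{1/4}\rfloor,\qquad\rho=1-n^{-1/2},\qquad w=n^{-3/5}.$$
We call $|\psi-\psi_*|\le w$ the *window*. Define polynomials $Q$ and $P$ of degree $n$ by
$$Q(z)=z^{n-2k}(z^2-2\rho z\cos\psi_*+\rho^2)^k,\qquad P\Big(\frac{z+z^{-1}}2\Big)=\frac{Q(z)+Q(z^{-1})}2 .$$
Then $Q(e^{\mathrm i\psi})=r(\psi)e^{\mathrm i\varphi(\psi)}$ and $P(\cos\psi)=r(\psi)\cos\varphi(\psi)$, where $r>0$ and
$$\varphi(\psi)=n\psi+k\eta(\psi-\psi_*)+k\eta(\psi+\psi_*),\qquad\eta(x)=\arg(1-\rho e^{-\mathrm ix}).$$

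The function $\eta$ is odd and $2\pi$-periodic. For $d=1,2,3$, it satisfies $|\eta^{(d)}(x)|\le C|1-\rho e^{-\mathrm ix}|^{-d}\le Cn^{d/2}$. Hence $\varphi(0)=0$, $\varphi(\pi)=n\pi$, and $\varphi'=n+O(n^{3/4})$. Since $\eta''(0)=0$, in the window we have
$$\varphi(\psi)-\varphi(\psi_*)-\varphi'(\psi_*)(\psi-\psi_*)=O(kn^{3/2}w^3+kw^2)=o(1). \tag{6}$$
The zeros of $P$ are $\cos\psi_j$, where $\varphi(\psi_j)=(j-\frac12)\pi$ for $j=1,\dots,n$. Some $\psi_j$ lies within $O(1/n)$ of $\psi_*$.

Direct expansion gives
$$r(\psi)^{2/k}=\big(2\rho(\cos\psi-\cos\psi_*)-n^{-1}\cos\psi_*\big)^2+(1-\rho^2)^2\sin^2\psi_* .$$
Put $r_*=((1-\rho^2)\sin\psi_*)^k$. Then $r\ge r_*$ everywhere, and $r\le2r_*$ within $O(1/n)$ of $\psi_*$. On the part of $[0,\pi]$ outside the window,
$$r/r_*\ge(1+cnw^2)^{k/2}\ge\exp(cn^{1/20}).$$

*Step 2: The spectrum.* For $u\in[u_*/2,2u_*]$, let $\lambda_j=\cosh u-\cos\psi_j$. These numbers lie in a fixed compact subset of $(0,\infty)$. In Lemma 1, we then have $\Pi(\lambda)=P(\cosh u-\lambda)/P(\cosh u)$, so
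$$a_j=\frac{P(\cosh u)\sin\psi_j}{\lambda_j\,r(\psi_j)\,\varphi'(\psi_j)}.$$
Comparing with the node closest to $\psi_*$ gives
$$\sum_{|\psi_j-\psi_*|>w}a_j\le Cn\exp(-cn^{1/20})\,a. \tag{7}$$
Since $Q(e^{\pm u})=e^{\pm nu+O(k)}$, the same comparison gives, uniformly in $u$,
$$\ln a=\ln P(\cosh u)-\ln r_*+O(\ln n)=nu+o(n).$$
Now $a$ is continuous in $u$, and $\frac12\ln(\bar N-1)=nu_*+O(1)$. We can therefore fix $u=u_*+o(1)$ such that $1+a^2=\bar N$.

*Step 3: The focusing time.* Let $\omega(\psi)=\sqrt{\cosh u-\cos\psi}$ and $\omega_*=\omega(\psi_*)$. Choose
$$\tau=\varphi'(\psi_*)/\omega'(\psi_*)+O(1)\quad\text{with}\quad\tau\omega_*\equiv\varphi(\psi_*)\pmod{2\pi}.$$
Then
$$\tau\omega_*=(1+o(1))\frac{2n\omega_*^2}{\sin\psi_*}=(1+o(1))\,2n\sinh u_*=(1+o(1))\,\ell\,\frac{\sinh u_*}{u_*}.$$
For $\psi_j$ in the window, Taylor's formula, (6) and $nw^2\to0$ give
$$\tau\omega(\psi_j)-\tau\omega_*=\varphi(\psi_j)-\varphi(\psi_*)+o(1).$$
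Thus $\sin(\tau\sqrt{\lambda_j})=(-1)^{j-1}+o(1)$, uniformly over these $j$. By (3) and (7),
$$(W_\tau(\mathcal K)\zeta)_0=(1+o(1))\frac{\sqrt{\bar N}}{\omega_*}=\Big(\frac{u_*}{\sinh u_*}+o(1)\Big)\frac{\tau\sqrt{\bar N}}{\ell}. \tag{8}$$

*Step 4: All inertias except $\mu_0$ are large.* The first row of $Jy=0$ gives $\mu_1=J_{00}^2/J_{01}^2$. Here $J_{00}$ and $J_{01}^2$ are the mean and variance of the measure (5). By (7), the mean is $\omega_*^2+o(1)$ and the variance is $O(w^2)$. Hence $\mu_1\ge cn^{6/5}$.

For $1\le l<n$, let $b_l$ be the weight of the edge $\{l,l+1\}$, and let $s_l=\mu_0+\dots+\mu_l\le\bar N/2$. Apply the Rayleigh bounds to the indicator of $\{l+1\}$ and to the $\mu$-centred indicator of $\{0,\dots,l\}$. This gives
$$\lambda_n\mu_{l+1}\ge b_l\ge\lambda_1s_l(1-s_l/\bar N)\ge\lambda_1\mu_1/2 .$$
So $\mu_l\ge cn^{6/5}$ for every $l\ge1$.

*Step 5: Rounding.* Split the areas into consecutive groups $I_0=\{1\},I_1,\dots,I_n$. For $1\le l<n$, end $I_l$ at the last area whose cumulative inertia is at most $s_l$. The group inertias satisfy $\mu_0'=1$ and $\mu'_l=\mu_l+O(1)=\mu_l(1+O(n^{-6/5}))$.

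Keep $L_c$, and put $Y'=\operatorname{diag}(\sqrt{\mu'_l})$, $J'=Y'^{-1}L_cY'^{-1}$ and $\mathcal K'=Y'^{-2}L_c$. Since $\|J\|=O(1)$, we have $\|J'-J\|=O(n^{-6/5})$. Both matrices have a simple zero eigenvalue, and their other eigenvalues lie in a fixed compact interval of $(0,\infty)$. Cauchy's formula on a fixed contour around that interval shows that their square roots differ by $O(n^{-6/5})$. The same holds for the pseudo-inverses of the square roots.

Let $W^\circ_\tau$ agree with $W_\tau$ except that $W^\circ_\tau(0)=0$. For symmetric matrices, $\|\sin\tau X-\sin\tau X'\|\le\tau\|X-X'\|$. Since $\tau=O(n)$, we obtain
$$\|W^\circ_\tau(J')-W^\circ_\tau(J)\|=O(n^{-1/5}),\qquad\|W^\circ_\tau(J)\|=O(1).$$
Moreover, $(W^\circ_\tau(\mathcal K')\zeta)_0=(W^\circ_\tau(J')Y'\zeta)_0$, and likewise without primes. We have $\|Y'\zeta\|=\sqrt{\bar N}$ and $\|(Y'-Y)\zeta\|=o(\sqrt{\bar N})$. The zero mode contributes at most $\tau=O(\ell)$. Hence (8) also holds for $\mathcal K'$.

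*Step 6: The chain of $N$ areas.* Give the edges between groups the weights of $L_c$, and give every edge inside a group the weight $\theta$. Then $\mathcal L=\mathcal L_0+\theta\mathcal L_1$, where both terms are self-adjoint and nonnegative for the $M$-inner product. The kernel $V$ of $\mathcal L_1$ consists of the vectors that are constant on groups, and the compression of $\mathcal L_0$ to $V$ is $\mathcal K'$. The Schur complement formula gives
$$(I+\mathcal L)^{-1}\longrightarrow(I+\mathcal K')^{-1}\oplus0\quad\text{on }V\oplus V^\perp,\qquad\text{as }\theta\to\infty.$$

Let $\xi$ equal $\zeta_l$ on $I_l$. The function $W_\tau$ is a continuous function of $(1+\lambda)^{-1}\in[0,1]$. Therefore $(W_\tau(\mathcal L)\xi)_1\to(W_\tau(\mathcal K')\zeta)_0$. The smallest positive eigenvalue of $\mathcal L$ also converges to that of $\mathcal K'$, and it is comparable to $\lambda_2(L)$. Since $\tau$ has order $\ell$, any sufficiently large finite $\theta$ gives both claims. ∎

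### Proof of Lemma 3

The matrix $I+L$ is an irreducible nonsingular M-matrix whose columns sum to one. Hence $g>0$ and $\sum_ig_i=1$. Pairing $Lg=\delta_o-g$ with the vector $(f_i^2/g_i)_i$ gives
$$\frac{f_o^2}{g_o}-\|f\|^2=\sum_{(i,j)}T_{ij}(g_i-g_j)\Big(\frac{f_i^2}{g_i}-\frac{f_j^2}{g_j}\Big).$$
With $r=g_i/g_j\ge1$ and $d=f_i-f_j$, the factor multiplying $T_{ij}$ equals
$$\frac{r-1}r(2f_jd+d^2)-\frac{(r-1)^2}rf_j^2 .$$
We have $2\frac{r-1}r|f_jd|\le\frac{(r-1)^2}{2r}f_j^2+\frac2rd^2$ and $\frac{(r-1)^2}{r}\ge\ln^2r$. So this factor is at most $2d^2-\frac12f_j^2\ln^2r$. Summing over the edges completes the proof. ∎

### Proof of Theorem 1

Differentiating (1) gives
$$M\ddot f+Lf=-\dot q,\qquad f(0)=0,\qquad M\dot f(0)=v.$$
The energy $\mathcal E=\dot f^\top M\dot f+f^\top Lf$ has $\mathcal E(0)\le KN$. By (2),
$$\dot{\mathcal E}=-2\dot f^\top\dot q\le C\Big(N+\mathcal E+\int_0^t\mathcal E\Big).$$
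Gronwall's inequality gives $\mathcal E\le CN$. Hence, almost everywhere on $[0,t_f]$,
$$\|f\|^2+f^\top Lf+\|\dot q\|^2\le CN. \tag{9}$$

Variation of constants gives
$$f(t)=W_t(\mathcal L)M^{-1}v-\int_0^tW_{t-s}(\mathcal L)M^{-1}\dot q(s)\,ds. \tag{10}$$
Splitting a vector $y$ into its $M$-weighted mean and the remainder shows that
$$\|W_t(\mathcal L)y\|_\infty\le C\Big(\frac t{\sqrt N}+\frac1{\sqrt{\lambda_2(L)}}\Big)\|y\|. \tag{11}$$

*Part (a).* Equations (9)–(11) give $\|f\|_\infty\le C(1+\sqrt{N/\lambda_2(L)})$. It remains to prove that $|f_o|\le C\sqrt N/\ell$ for each area $o$.

Take $g$ and the orientation from Lemma 3. If $g_o<N^{-1/3}$, that lemma and (9) give $f_o^2\le CN^{2/3}$, which suffices. Otherwise, define
$$\sigma_i=\min\{1,\max\{0,\,2+3\ell^{-1}\ln g_i\}\}.$$
Then $\sigma_o=1$. At most $N^{2/3}$ of the $\sigma_i$ are nonzero, because $\sum_ig_i=1$. On every oriented edge,
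$$0\le\sigma_i^2-\sigma_j^2\le6\,\ell^{-1}\sigma_i\ln(g_i/g_j). \tag{12}$$

Let $\vartheta=\int_0^tf$, so that $p=L\vartheta$. Consider the localised energy
$$\mathcal V=\sum_im_i\sigma_i^2f_i^2+\sum_{(i,j)}T_{ij}\sigma_i^2(\vartheta_i-\vartheta_j)^2 .$$
From (1),
$$\dot{\mathcal V}=2\sum_i\sigma_i^2f_i(v_i-q_i)-2\sum_{(i,j)}T_{ij}(\vartheta_i-\vartheta_j)(\sigma_i^2-\sigma_j^2)f_j .$$
By (2), the first term is at most $C(N^{2/3}+\mathcal V+\int_0^t\mathcal V)$. By (12), Cauchy–Schwarz, Lemma 3 and (9), the second has absolute value at most
$$\frac{12}{\ell}\sqrt{\mathcal V}\,\Big(\sum_{(i,j)}T_{ij}f_j^2\ln^2\frac{g_i}{g_j}\Big)^{1/2}\le\mathcal V+\frac{CN}{\ell^2}.$$
Since $\mathcal V(0)=0$, Gronwall's inequality yields $m_of_o^2\le\mathcal V\le CN/\ell^2$.

*Part (b).* Let $t=t_0\,\ell/\max\{\ell,\sqrt\Lambda\}$, where $t_0\in(0,t_f]$ is a small constant. Apply Lemma 2 with $\epsilon=1/2$, and take $v=-M\xi/K$. For small $t_0$, we have $\lambda_2(L)\ge c\ell^2/t^2\ge\Lambda$. By (9)–(11) and $\bar N\ge N/K^2$,
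$$f_1(t)\le-\frac{t\sqrt N}{2K^2\ell}+Ct^2\Big(1+\frac{\sqrt N}\ell\Big).$$
For $t_0$ small in terms of $K$ and $t_f$, the right-hand side is at most
$$-\frac{t\sqrt N}{4K^2\ell}=-\frac{t_0}{4K^2}\,\beta(N,\Lambda).\qquad∎$$

### Proof of Lemma 4

Let $\nu=2/(1-\sin\alpha)$, and put $\Psi(x)=x|x|^{\nu-2}$ on $\mathbb C$. Its real derivative at $x\ne0$ in the direction $y$ is
$$d\Psi(x)[y]=|x|^{\nu-2}\Big(\frac\nu2\,y+\Big(\frac\nu2-1\Big)\frac{x}{\bar x}\,\bar y\Big).$$
Since $\frac\nu2-1=\frac\nu2\sin\alpha$, we have $y\,\overline{d\Psi(x)[y]}\in S_\alpha$. Integrating along segments and using convexity of $S_\alpha$, we obtain for every $x\in\mathbb C^N$ that
$$\sum_i(Lx)_i\overline{\Psi(x_i)}=\sum_{i<j}T_{ij}(x_i-x_j)\overline{\big(\Psi(x_i)-\Psi(x_j)\big)}\in S_\alpha .$$
For $x=(\lambda I-L)^{-1}v$, Hölder's inequality now gives
$$\operatorname{dist}(\lambda,S_\alpha)\,\|x\|_\nu^\nu\le\Big|\sum_iv_i\overline{\Psi(x_i)}\Big|\le N^{1/\nu}\|x\|_\nu^{\nu-1}.$$
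Finally, $\|x\|_\infty\le\|x\|_\nu$. ∎

### Proof of Lemma 5

The Laplace transform of $t\mapsto h_t(\lambda)$ is
$$\hat h(s,\lambda)=\frac{1-H(sI-A)^{-1}G}{s^2+Ds+sR(s)+\lambda},$$
and its poles are roots of $\Delta(\cdot,\lambda)$.

Let $\lambda=\omega^2$ with $|\omega|$ large. Since $sR(s)$ is bounded at infinity, Rouché's theorem gives two simple poles
$$s_\pm=\pm\mathrm i\omega-\frac D2+O(|\omega|^{-1}),\qquad\text{with residues}\quad\pm\frac1{2\mathrm i\omega}+O(|\omega|^{-2}).$$
The other roots tend to the eigenvalues of $A$. On a fixed contour enclosing these eigenvalues, $\hat h=O(|\omega|^{-2})$. Under Assumption 1, this contour can be chosen in the open left half-plane. In both cases, those roots contribute $O(|\omega|^{-2}e^{-ct})$ for $t\le t_f$.

This proves (iii) and (iv) for $|\omega|\ge\omega_1$, with $\omega_1$ fixed and large. For (iv) on the infinite horizon, we use
$$|e^{s_\pm t}-e^{(\pm\mathrm i\omega-D/2)t}|\le C\omega^{-1}te^{-Dt/4}.$$

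If $t_f<\infty$, the remaining cases follow from continuity on a compact set. Now suppose that Assumption 1 holds. Then $D+R(0)>0$, because a monic real Hurwitz polynomial is positive at zero. For small $|\lambda|$, there is one simple root
$$s(\lambda)=-\frac{\lambda}{D+R(0)}+O(|\lambda|^2)$$
with bounded residue, and the other roots stay in a compact subset of the open left half-plane. Hence $|h_t(\lambda)|\le C(e^{t\operatorname{Re}s(\lambda)}+e^{-ct})$. This gives (i), and (ii) for small $|\omega|$.

On the remaining compact range of $|\omega|$, continuity of the roots keeps them uniformly in the left half-plane when $|\arg\omega|$ is small. There $|h_t(\omega^2)|\le Ce^{-ct}$, which completes (ii)–(iv). ∎

### Proof of Theorem 2

Replacing $(f,L,D,B)$ by $(mf,L/m,D/m,B/m)$, we may assume that $m=1$.

*Lower bound.* Fix a finite $t\in(0,t_f]$ and $\epsilon\in(0,1)$, and take the chain and the vector $\xi$ from Lemma 2. Apply Lemma 5(iv) to the nonzero modes. The zero mode acts on a constant vector with entries in $[-1,1]$. Thus
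$$\|h_t(L)\xi-e^{-Dt/2}W_t(L)\xi\|_\infty=O(1+\sqrt N/\ell^2).$$
So $\liminf\ell\,\mathcal B_N/\sqrt N\ge(1-\epsilon)te^{-Dt/2}$, even over chains. Taking the supremum over $t$ and $\epsilon$ gives $\kappa$.

*Upper bound.* Fix $\epsilon\in(0,1/4)$. For $t>0$, define
$$k=\lceil\ell^{1/4}\rceil,\qquad\Omega=1+\frac{(1-2\epsilon)\ell}t,\qquad\chi(\lambda)=\exp\big(-t\Omega(\lambda/\Omega^2)^k\big).$$
We split $h_t=\chi h_t+(1-\chi)h_t$. The estimates below hold for large $N$, uniformly in $t\le t_f$, $L$ and $v$.

*Slow modes.* Let $\Gamma$ be the boundary of $S_{1/k}\cup\{|\lambda|\le c/(1+t)\}$, with $c$ from Lemma 5. We claim that
$$\int_\Gamma|\chi h_t|\,\frac{|d\lambda|}{|\lambda|}\le CN^{(1-2\epsilon)/(2k)}. \tag{13}$$
On the circular arc, $|\chi|\le e^{t|\lambda|}\le e$, so by (i) the arc contributes $O(1)$. For $\lambda=\omega^2\in S_{1/k}$ with $\operatorname{Re}\omega\ge0$,
$$|\operatorname{Im}\omega|\le\frac{|\omega|}{2k},\qquad|\chi|\le\exp\big(-t\Omega(|\omega|/\Omega)^{2k}\cos1\big)\le1.$$
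We distinguish three ranges on the rays.

- For $|\omega|\le1$, (ii) bounds the contribution by $C\int_{c/(1+t)}^1e^{-ctr}\,dr/r=O(1)$.
- For $1\le|\omega|\le\Omega$, we have $t|\operatorname{Im}\omega|-ct\le(1-2\epsilon)\ell/(2k)$ once $1/(2k)\le c$. So (iii) gives $|\chi h_t|\le C|\omega|^{-1}N^{(1-2\epsilon)/(2k)}$.
- For $|\omega|\ge\Omega$, we have $|\chi|e^{t|\operatorname{Im}\omega|}\le1$, because $1/(2k)<\cos1$. So $|\chi h_t|\le C/|\omega|$.

Integrating proves (13). The last bound holds throughout the sector, so Cauchy's formula for $(\chi h_t)(L)$ is valid on $\Gamma$.

Apply Lemma 4 with $\alpha=(1-\epsilon)/k$. On $\Gamma$, we have $\operatorname{dist}(\lambda,S_\alpha)\ge|\lambda|\sin(\epsilon/k)$. For large $N$, we also have $\sin\alpha\ge(1-\frac32\epsilon)/k$. Therefore
$$\|(\chi h_t)(L)v\|_\infty\le\frac{Ck}\epsilon\sqrt N\exp\Big(-\frac{\epsilon\ell}{4k}\Big)=o\Big(\frac{\sqrt N}\ell\Big).$$

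*Fast modes.* By the spectral theorem,
$$\|((1-\chi)h_t)(L)v\|_\infty\le\sqrt N\,\sup_{\omega\ge0}U(\omega),\qquad U(\omega)=|h_t(\omega^2)|\min\{1,\,t\Omega(\omega/\Omega)^{2k}\}.$$

Suppose first that $t\le\ell^{1/3}$, so that $t\Omega\le2\ell$. For $\omega\le(1-\epsilon)\Omega$, (ii) and (iii) give $U(\omega)\le C\ell(1-\epsilon)^{2k}=o(1/\ell)$. For larger $\omega$, (iv) gives
$$U(\omega)\le\frac{e^{-Dt/2}}\omega+\frac C{\omega^2}\le\frac{\kappa}{(1-\epsilon)(1-2\epsilon)\,\ell}+O(\ell^{-4/3}).$$

Suppose next that $t>\ell^{1/3}$. For $\omega\ge1$, (iii) gives $U(\omega)\le Ce^{-ct}$. For $\omega\le1$ and $k\ge5$, (ii) gives $U(\omega)\le Ct\omega^{10}e^{-ct\omega^2}\le Ct^{-4}$. Both bounds are $o(1/\ell)$.

Combining the slow and fast modes,
$$\limsup_{N\to\infty}\frac{\ell}{\sqrt N}\,\mathcal B_N\le\frac\kappa{(1-\epsilon)(1-2\epsilon)}.$$
Letting $\epsilon\to0$ proves the limit. Finally, for $D>0$ the function $(t/m)e^{-Dt/(2m)}$ attains its maximum $2/(eD)$ at $t=2m/D$. ∎
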